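# When Actions Do Not Speak Enough: Learning the Quantal Stackelberg Equilibrium with Polynomially Many Samples by Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning of a quantal Stackelberg equilibrium (QSE) in an episodic Markov game whose follower is farsighted and has a hidden reward. Existing guarantees are exponential in the horizon $H$ and the rationality $\eta$, and they assume that the reward is identifiable. We determine how much communication makes the problem polynomial.

Suppose that during training the leader may let the follower pick her actions, and may ask him one binary question per episode. Then, for every model class $\mathcal M$ of coverability $C$, she learns an $\epsilon$-optimal policy in $\tilde O(\mathrm{poly}(A,B,H,\eta)\,C\log|\mathcal M|/\epsilon^2)$ episodes, where $A$ and $B$ count her actions and his. No identifiability or inducibility condition is needed, and the learned policy uses no communication. For tabular games we also obtain polynomial running time.

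Our algorithms use $H\log_2A+1$ bits per episode. Conversely, a learner limited to $k$ bits needs $\Omega(2^{-k}A^{H-1})$ episodes, already with two states and $\eta=\log(AH)$. So learning from actions alone is exponentially hard, and our communication is optimal up to an additive $O(\log(AH))$. With side payments of at most $\epsilon$ per episode, the upper bounds extend to a perfectly rational follower.

## 1 Introduction

A platform that sets rules for its users, or a robot that works beside a person, must commit to a policy without knowing what the other party wants. Chen, Wang and Yang (2023) formalized this as an episodic Markov game. The leader announces a policy, the follower plays its quantal (logit) response, and the leader observes his actions but not his reward. Her optimal commitment defines the QSE.

For a farsighted follower, their bounds require a linear constraint that identifies the reward, and they contain a term of size $\exp(\Omega(\eta H^2))$. This leaves open whether a QSE can be learned from polynomially many episodes, even in a game with two states.

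The obstacle is that the leader can explore only where the follower agrees to go. Picture a corridor that he enters only if she promises him the right action at every step. Until she guesses the whole sequence, he stays outside and she learns almost nothing.

The example also suggests a remedy: she can promise to do whatever he asks. Such *delegation* is at least as attractive to him as any policy, and she can offer it without knowing his reward. It can therefore play the role that optimism plays in single-agent learning. Three challenges remain.

**(a)** Delegation shows what the follower likes best, whereas a QSE also relies on threats. Their size must be measured although the corresponding choice probabilities are exponentially small.

**(b)** Every measurement is part of the commitment. A farsighted follower anticipates it and may stay away.

**(c)** Under function approximation there is no list of unknown states at which to delegate. Moreover, a model error can hide itself by deterring the follower from visiting the place where it would be seen.

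For (a), we express the follower's values as losses relative to delegation and measure these losses with diluted lotteries. For (b), we run each measurement with a small probability. For (c), we prove that some partial delegation always exposes a disagreement between candidate models on the path that the *true* follower takes.

**Our Contributions.**

- **(i)** For any coverable model class and any discount factor, we learn the outcome distribution of all policies simultaneously from polynomially many episodes (Theorem 5.1). This includes tabular, linear and low-rank games. To our knowledge, it is the first polynomial guarantee for learning a QSE against a farsighted follower with a hidden reward.
- **(ii)** For tabular games we give a polynomial-time algorithm that competes with all history-dependent policies (Theorem 5.2).
- **(iii)** We prove an exponential lower bound for learning from actions alone, even under the identifiability constraint. It also shows that our algorithms use essentially the least possible communication (Theorem 6.1).
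- **(iv)** With small side payments, we extend the upper bounds to the classical strong Stackelberg value (Corollary 7.1).

## 2 Related Works

**Learning Stackelberg Equilibria in Markov Games.** The closest work is Chen et al. (2023), whose game and follower model we adopt. Zhang (2026) obtains the minimax leading term of the regret for a myopic quantal follower, when the leader cannot condition on his current action. The additive cost there is polynomial for fixed $B$, and search lower bounds accompany it. Zhong et al. (2023) treat myopic rational followers, and Bai et al. (2021) let the learner control both players. For farsighted agents, Gan et al. (2023) learn the transitions of a game with communication, and Wu et al. (2024) learn contracts under an inducibility assumption.

**Learning to Commit and Menus.** Learning a commitment from best responses goes back to Letchford et al. (2009). Exponential lower bounds are known in one-shot games (Peng et al., 2019; Zhao et al., 2023). The idea that menus help is due to Han et al. (2024). They study one-shot problems with an exact best responder, and for general utilities they assume that a strategy inducing each follower action is given. Finding such strategies is the main difficulty in our setting.

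**Techniques.** Coverability and its potential argument come from Xie et al. (2023). Our likelihood confidence sets are standard (Liu et al., 2022), and choosing experiments by a minimax problem follows Foster et al. (2021). Our reparametrization is a potential shaping (Ng et al., 1999), related to the inversion of Hotz and Miller (1993). Lottery elicitation is classical (Becker et al., 1964), and hiding exploration in a rare event appears in Mansour et al. (2015). The tabular algorithm follows the outline of Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Its planner adapts the value-set method of MacDermed and Isbell (2009) and Gan et al. (2023).

## 3 Preliminaries

**Notations.** We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $D_{\rm H}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le D_{\rm H}^2$. Let $\sigma(t)=1/(1+e^{-t})$ and $\psi(t)=\log(1+e^t)$. The symbol $\lesssim$ hides absolute constants only.

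### 3.1 Episodic Leader-Follower Markov Game with Menus

The game has $S<\infty$ states, $A\ge2$ leader actions, $B\ge2$ follower actions and horizon $H$. A model $M=(P,r)$ consists of kernels $P_h(\cdot\mid s,a,b)$ and follower rewards $r_h(s,a,b)\in[0,1]$.

The initial distribution, the rationality $\eta>0$ and the follower's discount $\gamma\in[0,1]$ are known. So is the leader's reward $u_h(s,a,b,s')\in[0,1]$. An unknown leader reward that is observed in play can be handled by appending to the next state a public bit with that mean. This at most doubles $S$ and the coverability defined below. Throughout,
$$R=H\big(\eta+\log(AB)\big)\ge H .$$

**Policies and Mechanisms.** A history is $x_h=(s_1,b_1,a_1,\dots,s_h)$. A *policy* draws $a_h\sim\pi(\cdot\mid x_h,b_h)$. This includes the Markov policies $\pi_h(\cdot\mid s_h,b_h)$ of Chen et al. (2023).

A *mechanism* is a more general commitment, described by a finite tree. Before and after the follower's action, the leader may toss public coins and offer *menus*, from which he selects one message. Her action may depend on everything that has happened. Messages affect rewards and transitions only through the players' later actions. A mechanism *uses $k$ bits* if the product of the menu sizes along every path is at most $2^k$.

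**Follower's Quantal Response.** We measure the follower's values in units of $1/\eta$ and define them backward on the tree.

- A coin averages the values of its outcomes.
- Executing $(a_h,b_h)$ is worth $\eta r_h$ plus $\gamma$ times the expected value of the next step.
- Facing actions or messages of values $z_i$, he picks $i$ with probability proportional to $e^{z_i}$, and the decision is worth $\log\sum_ie^{z_i}$.

This is his entropy-regularized best response. For a Markov policy it is exactly the quantal response of Chen et al. (2023).

### 3.2 Information Structure and Performance Metrics

In each episode the leader announces a mechanism, and the follower responds to it under the true model $M^*$. She observes states, actions, coins and messages, but never $r$.

Let $\mathbf P^{M,\pi}$ be the law of play under $\pi$ in model $M$, and let $J(\pi,M)$ be her expected return. For a closed class $\Pi$ of policies, a maximizer of $J(\cdot,M^*)$ and its response form a QSE. The learner must return a *policy* $\hat\pi$ with small
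$$\mathrm{SubOpt}(\hat\pi)=\max_{\pi\in\Pi}J(\pi,M^*)-J(\hat\pi,M^*).$$

The *coverability* of a model is $\max_h\sum_s\max\Pr(s_h=s)$, where the inner maximum is over all rules for choosing joint actions. It is at most $S$. It is at most $d$ if every $P_h$ has rank at most $d$, because every row is then a combination of $d$ fixed rows with coefficients in $[-1,1]$. Coverability places no condition on the follower's incentives.

## 4 Error Decomposition for QSE under Delegation

The lemmas of this section are proved in Appendix A.

### 4.1 Performance Difference Lemma

To *hand over* means that, for the rest of the episode, the leader offers the menu of all her actions after each $b_h$ and plays the one selected. The follower's values after a hand-over are given by $v_{H+1}=0$ and
$$q_h=\eta r_h+\gamma P_hv_{h+1},\qquad y_h(s,b)=\log\sum_ae^{q_h(s,a,b)},\qquad v_h(s)=\log\sum_be^{y_h(s,b)}.$$
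They lie in $[0,R]$. Define the costs to him of his action and of hers:
$$\alpha_h(s,b)=v_h(s)-y_h(s,b),\qquad \kappa_h(s,a,b)=y_h(s,b)-q_h(s,a,b).$$

A *delegating policy* $\pi$ may hand over at two moments of each step.

- On reaching $x_h$, it publicly continues with probability $c(x_h)$ and otherwise hands over. If it continues, we call $x_h$ *active*.
- After $b_h$, it *executes* $a$ with probability $\pi(a\mid x_h,b_h)$ and hands over with the remaining probability.

For such a policy, $\mathbf P^{M,\pi}$ is the law of play stopped at the hand-over.

Write the follower's value at an active history $x$ ending in $s$ as $v_h(s)-w(x)$, and call $w=w^{M,\pi}$ his *loss*. With $x'=(x,b,a,s')$ and $w=0$ after step $H$, his response $\nu$ satisfies
$$
\begin{aligned}
g(x,b)&=\sum_a\pi(a\mid x,b)\Big[\kappa_h(s,a,b)+\gamma\sum_{s'}P_h(s'\mid s,a,b)\,c(x')w(x')\Big],\\
w(x)&=-\log\sum_be^{-\alpha_h(s,b)-g(x,b)},\qquad \nu(b\mid x)=e^{w(x)-\alpha_h(s,b)-g(x,b)} .
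\end{aligned}\tag{4.1}
$$
All of $\alpha,\kappa,g,w$ and the bracket lie in $[0,R]$. They are nonnegative by induction, since $\sum_be^{-\alpha_h(s,b)}=1$. Each is at most $R$ because it is a value under delegation minus a nonnegative value.

For two models $M,M'$, define the *local errors*
$$
\begin{aligned}
\ell_h(s,w)&=\min\Big\{1,\ \sum_b\big|\psi(w-\alpha_h(s,b))-\psi(w-\alpha'_h(s,b))\big|\Big\},\\
m_h(s,a,b)&=\max\big\{|\kappa_h-\kappa'_h|/R,\ \mathrm{TV}(P_h,P'_h)\big\}(s,a,b).
\end{aligned}
$$
The function $\psi$ discounts actions that are too costly to matter at loss $w$. Both errors are symmetric in the two models and obey the triangle inequality. Each summand of $\ell_h$ equals $|\int_\alpha^{\alpha'}\sigma(w-t)\,dt|$, and $\sigma(t+1)\le e\,\sigma(t)$. Hence
$$\ell_h(s,\tilde w)\le e\,\ell_h(s,w)\qquad\text{whenever }\tilde w\le w+1, \tag{4.2}$$
and the same holds for each summand. Set
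$$L^\pi(M,M')=\mathbb E^{M,\pi}\Big[\sum_{h:\ x_h\text{ active}}\ell_h\big(s_h,w^{M,\pi}(x_h)\big)+\sum_{h:\ a_h\text{ executed}}m_h(s_h,a_h,b_h)\Big].$$
The first argument supplies both the law of play and the losses. Let $L^\pi(M,M'\mid x)$ be the same quantity for play started at an active history $x$.

**Lemma 4.1 (Performance Difference).** *For every delegating policy $\pi$, models $M,M'$ and history $x$,*
$$w^{M',\pi}(x)-w^{M,\pi}(x)\le4R\,L^\pi(M,M'\mid x),\tag{4.3}$$
$$\mathrm{TV}(\mathbf P^{M,\pi},\mathbf P^{M',\pi})\le5HR\big(L^\pi(M,M')+L^\pi(M',M)\big).\tag{4.4}$$

Call a delegating policy $\tilde\pi$ a *truncation* of a policy $\pi$ if $\tilde\pi(a\mid x,b)\le\pi(a\mid x,b)$ everywhere. The next lemma expresses the optimism of delegation: a part of the game that the follower avoids even when offered control there hardly matters.

**Lemma 4.2 (Truncation).** *If $\tilde\pi$ is a truncation of $\pi$, then*
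$$\mathrm{TV}(\mathbf P^{M,\pi},\mathbf P^{M,\tilde\pi})\le2HR\cdot\mathbf P^{M,\tilde\pi}(\text{hand-over}).$$

### 4.2 Measuring the Local Errors with Probes

Fix a delegating policy $\pi$ and a history $x$ ending in $s$. Let $\pi^b$ hand over if the follower plays $b$ at $x$, and follow $\pi$ otherwise. Let $W_b$ be its loss at $x$. We use four *probes*.

1. Run $\pi^b$ from $x$. He plays $b$ with probability $p_b=e^{W_b-\alpha_h(s,b)}$.
2. At $x$, let him choose between a hand-over and a lottery. The lottery runs $\pi^b$ with probability $1/R$ and otherwise hands over. He takes it with probability $\sigma(-W_b/R)$.
3. After he plays $b$, let him choose between a hand-over and a lottery. With probability $1/R$ the lottery executes a given $a$ and then hands over; otherwise it hands over at once. He takes it with probability $\sigma(-\kappa_h(s,a,b)/R)$.
4. After he plays $b$, execute a given $a$, observe the next state, and hand over.

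The *experiment* $\mathsf E(\pi)$ draws a step $h$, a probe $j$ and an action $b$ uniformly, and announces them. It follows $\pi$, except that at step $h$ a public coin starts probe $j$ with probability $\xi=1/(8HR)$. For $j\le2$, the coin is tossed once $x_h$ is active. For $j\ge3$, it is tossed once $\pi$ has drawn $a_h$, and the probe uses $(a_h,b_h)$. An experiment uses at most $H\log_2A+1$ bits.

**Lemma 4.3 (Probes).** *For every delegating policy $\pi$ and models $M,M'$,*
$$\mathbb E^{M,\pi}\Big[\sum_{\rm active}\ell_h\big(s_h,w^{M,\pi}(x_h)\big)^2+\sum_{\rm executed}m_h^2\Big]\lesssim H^2B^2R^3\,D_{\rm H}^2\big(\mathbf P^{M,\mathsf E(\pi)},\mathbf P^{M',\mathsf E(\pi)}\big).$$

### 4.3 Exploration by Delegation

Probes measure $L^\pi(M^*,M')$. But (4.4) also contains $L^\pi(M',M^*)$, which is an average along paths that the true follower may never take. Our main technical lemma removes this term. For a finite set $\mathcal C$ of models, let
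$$G^\pi_{\mathcal C}(M)=\max_{M'\in\mathcal C}L^\pi(M,M'),\qquad \mathrm{diam}(\mathcal C)=\max_{M,M'\in\mathcal C}\ \max_{\text{policies }\pi}\mathrm{TV}(\mathbf P^{M,\pi},\mathbf P^{M',\pi}).$$

**Lemma 4.4 (Exploration).** *There is a finitely supported distribution $\mathsf D$ over delegating policies such that*
$$\mathrm{diam}(\mathcal C)\le4\cdot10^4\,H^4R^4\ \min_{M\in\mathcal C}\mathbb E_{\pi\sim\mathsf D}\,G^\pi_{\mathcal C}(M).$$

Thus, while two candidates disagree about any policy, one distribution reveals local errors whichever candidate is true.

## 5 Online Learning with Delegation

### 5.1 Online Learning with General Model Class

Let $\mathcal L_t(M)$ be the negative log-likelihood of the first $t$ experiments. Lemma 4.4 leads to **D**elegated **M**aximum **L**ikelihood **E**stimation.

> **Algorithm 1 (DMLE).** Input: a finite class $\mathcal M$, a budget $T$ and a radius $\beta$. Set $\mathcal C_1=\mathcal M$. For $t=1,\dots,T$:
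>
> 1. Choose $\mathsf D_t$ to maximize $\min_{M\in\mathcal C_t}\mathbb E_{\pi\sim\mathsf D}\,G^\pi_{\mathcal C_t}(M)$.
> 2. Draw $\pi^t\sim\mathsf D_t$ and run $\mathsf E(\pi^t)$.
> 3. Set $\mathcal C_{t+1}=\{M\in\mathcal C_t:\mathcal L_t(M)\le\min_{\mathcal M}\mathcal L_t+\beta\}$, or keep $\mathcal C_t$ if this set is empty.
>
> Output any $\hat M\in\mathcal C_T$ and $\hat\pi\in\arg\max_{\pi\in\Pi}J(\pi,\hat M)$.

For an infinite class, we run DMLE on a subset that is a $\delta/(20TH^2R)$-net in the distance $\max\{\|r-r'\|_\infty,\|\mathrm{TV}(P,P')\|_\infty\}$. Let $N$ be the size of the class or of this net.

**Theorem 5.1 (Suboptimality for DMLE).** *Suppose $M^*\in\mathcal M$ and every model in $\mathcal M$ has coverability at most $C$. Let $T\ge2$, $\delta\in(0,1/4)$ and $\beta=\log(N/\delta)$. With probability at least $1-4\delta$,*
$$\max_{\text{policies }\pi}\mathrm{TV}\big(\mathbf P^{\hat M,\pi},\mathbf P^{M^*,\pi}\big)\lesssim H^6R^6\sqrt{\frac{CAB^3\beta\log T}{T}} .$$
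*Consequently, for every $\Pi$, we have $\mathrm{SubOpt}(\hat\pi)\le\epsilon$ after $\tilde O(CAB^3H^{14}R^{12}\beta/\epsilon^2)$ episodes.*

*Proof.* The proof is in Appendix B.1.

Since $R=H(\eta+\log AB)$, the bound is polynomial in every parameter, and it has no explicit dependence on $S$. It needs neither the linear constraint nor the eluder dimensions of Chen et al. (2023, Section 7). The reward itself need not be learnable, since an action that no commitment makes attractive is never measured.

Sometimes the leader knows in advance which of her policies is best for the follower, for instance charging no toll. She can then play it in place of handing over. The log-sum-exp defining $y_h$ becomes a maximum, all proofs are unchanged, and **one bit per episode** suffices.

### 5.2 Online Learning for Tabular Markov Games

DMLE is not computationally efficient. In a tabular game we can instead keep a set $\mathcal K$ of known *items*, each a state $(h,s)$ or a pair $(h,s,b)$. Let $\pi^{\mathcal K}$ be the truncation of $\pi$ that hands over exactly when play reaches an unknown item. This gives **E**xplore **o**r **D**elegate.

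> **Algorithm 2 (EoD).** Set $\mathcal K=\emptyset$ and $\tau=\epsilon/(40H^3RSB)$.
>
> 1. Estimate $(\alpha,\kappa,P)$ on $\mathcal K$ by probes, backward in $h$.
> 2. For each unknown item, plan a policy $\pi^{\mathcal K}$ that nearly maximizes the estimated probability of reaching it.
> 3. If one of these probabilities is at least $2\tau$, add that item to $\mathcal K$, store its policy, and return to line 1.
> 4. Otherwise output a policy $\hat\pi$ that nearly maximizes the estimated return of $\hat\pi^{\mathcal K}$.

**Theorem 5.2 (Suboptimality for EoD).** *Let $\Pi$ contain all history-dependent policies. With the subroutines of Appendix B.2, EoD returns a policy with $\mathrm{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(S,A,B,H,\eta,1/\epsilon,\log(1/\delta))$ episodes and arithmetic operations, counting $\exp$ and $\log$ as operations.*

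*Proof.* The proof is in Appendix B.2.

## 6 Lower Bound with Limited Communication

We now show that the change of protocol is necessary.

**Theorem 6.1 (Episodes versus Bits).** *Let $\gamma=1$, $H\ge2$, $A\ge2$, $\eta>0$, $k\ge0$ and $\lambda=(1+(A-1)e^{-\eta})/A$. There are $A^{H-1}$ games with $S=B=2$, sharing the same deterministic transitions and leader reward, with the following property. Suppose a learner uses $T\ge1$ mechanisms of at most $k$ bits each. Suppose that in every one of these games, with probability at least $2/3$, it returns a policy within $(H-1)/4$ of the best Markov policy. Then*
$$T\ge\tfrac1{24}\,2^{-k}\lambda^{-(H-1)} .$$
*The same holds, with $e^{-\eta}$ replaced by $1/\cosh(\eta/2)$, for games satisfying the identifiability constraint $\sum_br_h(s,a,b)=1$.*

*Proof.* The proof is in Appendix C.

These classes have $C\le2$ and $\log N\le H\log A$, so Theorem 5.1 learns them in polynomially many episodes. The lower bound has two consequences.

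- With $k=0$, it is exponential in $H$ for every fixed $\eta>0$, and it is at least $(e^\eta/2)^{H-1}/24$ when $A\ge e^\eta$. By the last sentence of the theorem, an exponential term is unavoidable even under the assumptions of Chen et al. (2023).
- With $\eta=\log(AH)$, it gives $T\gtrsim2^{-k}A^{H-1}$. Polynomial learning therefore requires $H\log_2A-O(\log(AH))$ bits per episode, while $H\log_2A+1$ bits suffice.

## 7 Extension to Learning with a Perfectly Rational Follower

Now let the follower maximize, at every decision, his expected discounted reward plus payments. Let $J_\infty$ be the strong Stackelberg value of the game without payments or menus. This is the supremum of the leader's return over policies and over responses that are optimal at every history.

**Corollary 7.1.** *Let $\epsilon\le1$, and let the leader use menus and announced payments that never total more than $\epsilon$ in an episode. With probability at least $1-\delta$, she learns a menu-free commitment whose return, net of its payments, is at least $J_\infty-\epsilon$. For a finite class this takes $\mathrm{poly}(C,A,B,H,1/\epsilon,\log(|\mathcal M|/\delta))$ episodes. For tabular games it takes polynomially many episodes and operations.*

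*Proof.* The proof is in Appendix D.

The corollary needs no gap or tie-breaking assumption. The payments are too small to override the follower's preferences by more than $\epsilon$. They serve to break ties and to make his choices follow the logit law.

## 8 Conclusion

Learning a QSE from a farsighted follower's actions alone requires exponentially many episodes. Delegation and one question per episode reduce this to a polynomial, and essentially no smaller amount of communication does.

The degrees of our polynomials are large and have not been optimized. Exploring and then committing gives regret $\tilde O(T^{2/3})$ with polynomial coefficients, and we do not prove a $\sqrt T$ bound of that kind. As in Chen et al. (2023), the leader's action may depend on the follower's current action, and the follower treats episodes separately. Our proofs use both features.

## Appendix A. Proofs for the Error Decomposition

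For a vector $z$, let $w=-\log\sum_be^{-z_b}$ and $\nu_b=e^{w-z_b}$. Define $w',\nu'$ from $z'$ in the same way. Then
$$w'-w\le\mathbb E_\nu[z'-z],\qquad \mathrm{TV}(\nu,\nu')\le\mathbb E_\nu(z'-z)_++(w-w')_+ .\tag{A.1}$$
The first inequality is Jensen's, applied to $w'-w=-\log\mathbb E_\nu e^{z-z'}$. The second follows from $\mathrm{TV}(\nu,\nu')=\mathbb E_\nu(1-\nu'/\nu)_+\le\mathbb E_\nu(\log(\nu/\nu'))_+$.

### A.1 Proof of Lemma 4.1

**Step 1. Bounding the Loss.** Put $z=\alpha+g$, and let primes refer to $M'$. We show by backward induction that
$$\mathbb E_{\nu(\cdot\mid x)}(z'-z)_+\le4R\,L^\pi(M,M'\mid x).\tag{A.2}$$
By (A.1), this implies (4.3).

Fix $b$ with $\Delta=\alpha'_b-\alpha_b\in(0,R]$. We have $\nu_b\le\min\{1,e^{w-\alpha_b}\}\le2\sigma(w-\alpha_b)$. Since $\sigma(t-t')\ge e^{-t'}\sigma(t)$ for $t'\ge0$, and $1-e^{-\Delta}\ge\Delta/(1+\Delta)$,
$$\psi(w-\alpha_b)-\psi(w-\alpha'_b)\ge\sigma(w-\alpha_b)(1-e^{-\Delta})\ge\frac{\nu_b\Delta}{4R}.$$
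Also $\mathbb E_\nu(\alpha'-\alpha)_+\le R$. Together these give $\mathbb E_\nu(\alpha'-\alpha)_+\le4R\,\ell_h(s,w(x))$.

Next, by (4.1) and the induction hypothesis,
$$
\begin{aligned}
(g'-g)(x,b)&=\sum_a\pi(a\mid x,b)\big[\kappa'-\kappa+\gamma(P'-P)(cw')+\gamma P\big(c(w'-w)\big)\big]\\
&\le\sum_a\pi(a\mid x,b)\Big[2R\,m_h+4R\sum_{s'}P(s')\,c(x')L^\pi(M,M'\mid x')\Big].
\end{aligned}
$$
Averaging over $b\sim\nu$ and adding the two bounds proves (A.2).

**Step 2. Coupling.** By (A.1), (A.2), and (4.3) with the models exchanged,
$$\mathrm{TV}\big(\nu(\cdot\mid x),\nu'(\cdot\mid x)\big)\le4R\big(L^\pi(M,M'\mid x)+L^\pi(M',M\mid x)\big).$$
Couple the two plays maximally at each move, sharing the leader's coins. The probability that both are active at $x$ is at most its probability under either model.

So at each step the follower's action separates the plays with probability at most $4R(L^\pi(M,M')+L^\pi(M',M))$. Transitions separate them with total probability at most $L^\pi(M,M')$. Summing gives (4.4). ∎

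### A.2 Proof of Lemma 4.2

Let tildes refer to $\tilde\pi$. Induction in (4.1) gives $\tilde g\le g$ and $\tilde w\le w$. Moreover,
$$g-\tilde g=\sum_a(\pi-\tilde\pi)(a)\,[\kappa+\gamma Pw]+\gamma\sum_a\tilde\pi(a)\,P\big[(1-c)w+c(w-\tilde w)\big].$$
Both $\kappa+\gamma Pw$ and $w$ are at most $R$, and $w-\tilde w\le\mathbb E_{\tilde\nu}[g-\tilde g]$ by (A.1). Backward induction therefore yields
$$\mathbb E_{\tilde\nu(\cdot\mid x)}[g-\tilde g]\le R\cdot\mathbf P^{M,\tilde\pi}(\text{hand-over}\mid x\text{ active}).$$
By (A.1) and $\tilde w\le w$, the right side also bounds $\mathrm{TV}(\tilde\nu(\cdot\mid x),\nu(\cdot\mid x))$.

Coupled plays separate only at a hand-over or at a follower action. The total probability is at most $(1+HR)\,\mathbf P^{M,\tilde\pi}(\text{hand-over})$. ∎

### A.3 Proof of Lemma 4.3

**Step 1. A Rare Probe Does Not Deter the Follower.** Fix a delegating policy and one moment of step $h$. Suppose that at this moment, on any set of histories with no hand-over so far, a public coin starts a probe with probability $\xi$.

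A question adds at most $\log2$ to a value, so all values lie in $[0,2R]$. The values at that moment thus change by at most $2R\xi$. The same holds for all earlier values, because the recursion is nonexpansive.

Each of the at most $H$ earlier choices has its log-probability changed by at most $4R\xi$. Hence *every history up to that moment keeps at least a fraction $e^{-4HR\xi}\ge1/2$ of its probability.*

**Step 2. Probes Determine the Local Errors.** Let $w=w^{M,\pi}(x)$. For any real $W'$ and $p'\in[0,1]$ with $|p_b-p'|\le1/2$, we claim that $\alpha'=W'-\log p'$ satisfies
$$|\psi(w-\alpha_b)-\psi(w-\alpha')|\le|W_b-W'|+2|p_b-p'|.\tag{A.3}$$
Put $t=e^{W_b-w}$. From $e^{-W_b}\le e^{-\alpha_b}+e^{-w}$ we get $t+p_b\ge1$, and so $t+p'\ge1/2$.

Now $\psi(w-\alpha_b)=\log(1+p_b/t)$. Since $\psi$ is 1-Lipschitz, $\psi(w-\alpha')$ is within $|W_b-W'|$ of $\log(1+p'/t)$. Finally, $|\log(t+p_b)-\log(t+p')|\le2|p_b-p'|$. This proves (A.3).

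Let $t_{1,b},t_{2,b},t_3,t_4$ be the TV distances between the outcomes of the four probes under $M$ and $M'$. The derivative of $\sigma$ is at least $1/6$ on $[-1,0]$. Therefore
$$\ell_h(s,w)\le\sum_b(2t_{1,b}+6R\,t_{2,b}),\qquad m_h\le6t_3+t_4 .$$
Here the first bound is trivial if some $t_{1,b}>1/2$. In particular, $\ell_h(s,w)^2\le72BR^2\sum_b(t_{1,b}^2+t_{2,b}^2)$.

**Step 3. Passing to the Hellinger Distance.** For two laws $\mathbf P,\mathbf Q$ of $(X,Y)$, the triangle inequality and data processing give
$$\mathbb E_{X\sim\mathbf P}\,D_{\rm H}^2(\mathbf P_{Y|X},\mathbf Q_{Y|X})\le4D_{\rm H}^2(\mathbf P,\mathbf Q).$$
Let $X$ record the draw $(h,j,b)$ and the history at which a probe starts, if one does. Let $Y$ be the probe's outcome. By Step 1,
$$4D_{\rm H}^2\big(\mathbf P^{M,\mathsf E(\pi)},\mathbf P^{M',\mathsf E(\pi)}\big)\ge\frac{\xi}{8HB}\,\mathbb E^{M,\pi}\Big[\sum_{\rm active}\sum_b(t_{1,b}^2+t_{2,b}^2)+\sum_{\rm executed}(t_3^2+t_4^2)\Big].$$
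Combining this with Step 2 proves the lemma. ∎

### A.4 Proof of Lemma 4.4

The vectors $(G^\pi_{\mathcal C}(M))_{M\in\mathcal C}$ form a compact set as $\pi$ ranges over delegating policies. By the minimax theorem, it suffices to fix a distribution $\mu$ on $\mathcal C$, two models $M_0,M_1\in\mathcal C$ and a policy $\pi$, and to find a delegating policy $\tilde\pi$ with
$$\mathrm{TV}(\mathbf P^{M_0,\pi},\mathbf P^{M_1,\pi})\le4\cdot10^4H^4R^4\,\bar G,\qquad\text{where }\bar G=\mathbb E_{M\sim\mu}G^{\tilde\pi}_{\mathcal C}(M).$$

**Step 1. Delegating Where the Models Disagree.** Let $\bar\mu=(\mu+\delta_{M_1})/2$. Let $\bar\ell$ and $\bar m$ be the local errors between $M_0$ and $M'$, averaged over $M'\sim\bar\mu$. With $\theta=1/(320H^2R^2)$, define the truncation
$$\tilde\pi(a\mid x,b)=\pi(a\mid x,b)\min\Big\{1,\frac\theta{\bar m_h(s,a,b)}\Big\},\qquad c(x)=\min\Big\{1,\frac\theta{\bar\ell_h(s,w^0(x))}\Big\},$$
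where $w^0=w^{M_0,\tilde\pi}$. This is a valid backward definition, since $w^0(x)$ does not depend on $c(x)$. In Steps 1–3 all laws, losses and errors refer to $\tilde\pi$. Put
$$\Phi(M)=\mathbb E^{M}\Big[\sum_{\rm active}\bar\ell_h(s_h,w^0(x_h))+\sum_{\rm executed}\bar m_h\Big],\qquad \Phi_0=\Phi(M_0)=\mathbb E_{M'\sim\bar\mu}L(M_0,M').$$
Averaging over the leader's coins shows that $\Phi(M)=\mathbb E^MF$, where
$$F=\sum_{x_h\text{ reached}}\min\{\bar\ell_h(s_h,w^0(x_h)),\theta\}+\sum_{x_h\text{ active}}\sum_a\pi(a\mid x_h,b_h)\min\{\bar m_h(s_h,a,b_h),\theta\}.$$
The function $F$ does not depend on $M$ and lies in $[0,2H\theta]$. Also $1-\min\{1,\theta/f\}\le\min\{f,\theta\}/\theta$ for every $f\ge0$. Hence
$$|\Phi(M)-\Phi_0|\le2H\theta\,\mathrm{TV}(\mathbf P^M,\mathbf P^{M_0}),\qquad \mathbf P^M(\text{hand-over})\le\Phi(M)/\theta .\tag{A.4}$$

**Step 2. Bounding $\Phi_0$ by $\bar G$.** Let $M,M'\in\mathcal C$, and let superscripts name the pair of models being compared. By (4.2) and $\ell\le1$,
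$$\ell^{M_0,M'}(s,w^0)\le e\,\ell^{M_0,M'}(s,w^M)+(w^0-w^M)_+ .$$
By (4.3), the last term is at most $4R\,L(M,M_0\mid x)$. Apply the triangle inequality through $M$ to $\ell$ and to $m$, sum over steps, and average over $M'\sim\bar\mu$. This gives
$$\Phi(M)\le(2e+4HR)\,G_{\mathcal C}(M)\le10HR\,G_{\mathcal C}(M).$$
By (A.4) and (4.4),
$$\Phi_0\le\Phi(M)+10H^2R\theta\big(G_{\mathcal C}(M)+L(M_0,M)\big).$$
Average over $M\sim\mu$, and use $\mathbb E_\mu L(M_0,M)\le2\Phi_0$ and $10H^2R\theta\le1/32$. We get $\Phi_0\le10HR\,\bar G+(\bar G+2\Phi_0)/32$, so
$$\Phi_0\le11HR\,\bar G.\tag{A.5}$$

**Step 3. Comparing $M_1$ with $M_0$.** The local errors between $M_0$ and $M_1$ are at most $2\bar\ell$ and $2\bar m$. Fix $x$ and let $f=\bar\ell_h(s,w^0(x))$.

By the construction of $\tilde\pi$, each term of $L(M_0,M_1\mid x)$ after the first has expectation at most $2\theta$. Thus $L(M_0,M_1\mid x)\le2f+4H\theta$, and (4.3) gives
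$$w^{M_1}(x)-w^0(x)\le8Rf+16HR\theta\le8Rf+\tfrac12 .$$
If $f\le1/(16R)$, then (4.2) gives $\ell^{M_0,M_1}(s,w^{M_1}(x))\le2ef$. Otherwise this error is at most $1\le16Rf$. In both cases it is at most $16Rf$, so $L(M_1,M_0)\le16R\,\Phi(M_1)$.

Write $\Delta=\mathrm{TV}(\mathbf P^{M_1},\mathbf P^{M_0})$. By (4.4) and (A.4),
$$\Delta\le5HR\big(2\Phi_0+16R(\Phi_0+2H\theta\Delta)\big)\le90HR^2\Phi_0+\Delta/2 .$$
Hence $\Delta\le180HR^2\Phi_0$, and (A.4) then gives $\Phi(M_1)\le3\Phi_0$.

**Step 4. Removing the Truncation.** Apply Lemma 4.2 in $M_0$ and in $M_1$, together with (A.4):
$$\mathrm{TV}(\mathbf P^{M_0,\pi},\mathbf P^{M_1,\pi})\le\frac{2HR(\Phi_0+3\Phi_0)}\theta+\Delta\le2740\,H^3R^3\Phi_0 .$$
Inequality (A.5) finishes the proof. ∎

## Appendix B. Proofs for Online Learning

### B.1 Proof of Theorem 5.1

We first let $\mathcal M$ be finite.

**Step 1. The Confidence Sets.** Let $D_i(M)$ be the squared Hellinger distance between the laws of $\mathsf E(\pi^i)$ under $M$ and $M^*$. Let $\Lambda_t(M)=\mathcal L_t(M^*)-\mathcal L_t(M)$.

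Both $e^{\Lambda_t(M)}$ and $\exp\big(\frac12\Lambda_t(M)+\frac12\sum_{i\le t}D_i(M)\big)$ are nonnegative supermartingales. For the second, the square root of a likelihood ratio has conditional mean $1-D_i(M)/2$.

By Ville's inequality and a union bound, with probability at least $1-2\delta$ they stay below $e^\beta$ for all $M$ and $t$. On this event,
$$M^*\in\mathcal C_t\qquad\text{and}\qquad\sum_{i<t}D_i(M)\le3\beta\quad\text{for all }t\text{ and all }M\in\mathcal C_t .\tag{B.1}$$

**Step 2. Reduction to Observed Errors.** Let $M^t\in\mathcal C_t$ attain $G^{\pi^t}_{\mathcal C_t}(M^*)\in[0,2H]$. The sets $\mathcal C_t$ are nested. Lemma 4.4 and Azuma's inequality give, except with probability $\delta$,
$$T\cdot\mathrm{diam}(\mathcal C_T)\lesssim H^4R^4\Big(\sum_{t\le T}L^{\pi^t}(M^*,M^t)+H\sqrt{T\beta}\Big).\tag{B.2}$$

**Step 3. Summing by Coverability.** We use the potential argument of Xie et al. (2023). Let $0\le d^t\le\bar d$ be measures on a finite set, where $\bar d$ has mass at most $C'$. Let $f^t\in[0,1]$ satisfy $\sum_{i<t}\langle d^i,(f^t)^2\rangle\le\Gamma$. Then
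$$\sum_{t\le T}\langle d^t,f^t\rangle\le2C'+\sqrt{2C'\Gamma T\log T}.\tag{B.3}$$
To see this, put $n^t=\sum_{i<t}d^i$. The terms with $n^t(z)<\bar d(z)$ contribute at most $2C'$. For the others, $d^t/n^t\le2\log(n^{t+1}/n^t)$, so $\sum(d^t)^2/n^t\le2C'\log T$. Cauchy–Schwarz with weights $n^t$ gives (B.3).

Fix $h$, and let $\bar d(s)$ be the maximal probability of $s_h=s$ in $M^*$. We apply (B.3) twice, with probabilities under $(M^*,\pi^t)$ and errors between $M^*$ and $M^t$.

- For $z=(s,a,b)$, let $d^t(z)$ be the probability that this triple is executed at step $h$, and let $f^t=m_h$.
- For $z=(s,j)$ with $j\in\{0,\dots,\lfloor R\rfloor\}$, let $d^t(z)$ be the probability that $x_h$ is active, $s_h=s$ and $\lfloor w^{M^*,\pi^t}(x_h)\rfloor=j$. Let $f^t(z)=\ell_h(s,j)$. Note that $\ell_h(s,\lfloor w\rfloor)\le\ell_h(s,w)\le e\,\ell_h(s,\lfloor w\rfloor)$.

In both cases $d^t(z)\le\bar d(s)$, so we may take $C'=CRAB$. Lemma 4.3 and (B.1) allow $\Gamma\lesssim H^2B^2R^3\beta$. Substituting in (B.2),
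$$\mathrm{diam}(\mathcal C_T)\lesssim\frac{H^5R^5CAB}T+H^6R^6\sqrt{\frac{CAB^3\beta\log T}T}.$$
The second term dominates when $T\ge CAB$, and the theorem is trivial otherwise. Returns lie in $[0,H]$, so $\mathrm{SubOpt}(\hat\pi)\le2H\,\mathrm{diam}(\mathcal C_T)$.

**Step 4. Infinite Classes.** Let $M^\circ$ be a net point within $\epsilon_0=\delta/(20TH^2R)$ of $M^*$. In any experiment or policy, the follower's values under the two models differ by at most $H(\eta+2R)\epsilon_0\le3HR\epsilon_0$.

By (A.1), each of his at most $3H$ choices differs by at most $6HR\epsilon_0$ in TV. Adding the transitions, the laws of an episode differ by at most $\delta/T$. So the whole run under $M^*$ is within $\delta$ in TV of the run under $M^\circ$, to which Steps 1–3 apply. The final error grows by at most $\delta/T$. ∎

### B.2 Proof of Theorem 5.2

A state item is *reached* if play arrives there before any hand-over. A pair item is reached if the follower plays $b$ at an active history ending in $s$.

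We maintain the invariant that each known item has a stored delegating policy reaching it with probability at least $\tau$. Let $\zeta\le1/(100H)$ be an inverse polynomial, fixed in Step 4.

**Step 1. Estimation.** By Step 1 of Appendix A.3, the stored policy lets us start any probe at a known item with probability at least $\tau\xi/2$ per episode. Our probes ignore the earlier history, so their outcomes are i.i.d.

By Hoeffding's inequality, polynomially many episodes estimate their laws to any inverse-polynomial accuracy. There are polynomially many estimates in total, and we condition on all of them succeeding.

At each known pair and for each $a$, probes 3 and 4 give $\hat\kappa\in[0,R]$ and $\hat P$ with
$$|\hat\kappa-\kappa|+R\cdot\mathrm{TV}(\hat P,P)\le\zeta.$$
Hatted values and laws are defined by using the estimates in (4.1).

We treat known states in the order $h=H,\dots,1$. Let $\pi^\circ$ be the Markov policy of the form $\pi^{\mathcal K}$ that maximizes the estimated bracket in (4.1) at every known pair. By monotonicity, it maximizes every $\hat g(x,b)$ at step $h$ over all $\pi^{\mathcal K}$. Computing it from step $h$ onward needs $\hat\alpha$ only at later steps.

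Run probes 1 and 2 with $\pi^\circ$, and estimate each $p_b$ and $W_b$ within $\zeta/(3B)$. Set $\hat\alpha_b=\hat W_b-\log\hat p_b$, clipped to $[0,R]$. Write $I_b(w)=|\psi(w-\alpha_b)-\psi(w-\hat\alpha_b)|$. By (A.3), $\sum_bI_b(w^\circ)\le\zeta$, where $w^\circ$ is the true loss of $\pi^\circ$ at this state.

**Step 2. Uniform Accuracy.** Let $\Delta_h$ be the supremum of $|\hat w-w|$ over all $\pi^{\mathcal K}$ and all step-$h$ histories ending in a known state. We show by backward induction that $\Delta_h\le25(H-h+1)\zeta$.

By (4.1), $|\hat g-g|\le\Delta:=\zeta+\Delta_{h+1}\le1/4$. The choice of $\pi^\circ$ then gives $g\le g^\circ+2\Delta$, and hence $w\le w^\circ+1$. By (4.2), $\sum_bI_b(w)\le3\zeta$. Since $e^{-g_b}(1+e^{w-\alpha_b})\le2$,
$$\sum_b\big|e^{w-\hat\alpha_b-g_b}-\nu_b\big|\le\sum_be^{-g_b}(1+e^{w-\alpha_b})\big(e^{I_b(w)}-1\big)\le12\zeta .$$
So $e^{w-\hat w}$ lies between $e^{-\Delta}(1-12\zeta)$ and $e^\Delta(1+12\zeta)$. This gives $\Delta_h\le\Delta_{h+1}+25\zeta$.

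The same display gives $\mathrm{TV}(\hat\nu,\nu)\lesssim H\zeta$. By coupling, for every $\pi$,
$$\mathrm{TV}\big(\hat{\mathbf P}^{\pi^{\mathcal K}},\mathbf P^{M^*,\pi^{\mathcal K}}\big)\lesssim H^2\zeta .\tag{B.4}$$

**Step 3. Planning.** Our objectives are the indicator of reaching an unknown item and the leader's return before hand-over. Both are additive along play and lie in $[0,H]$.

For each state, consider the set of achievable pairs $(\hat w,U)$ in the estimated game, where $U$ is the expected objective. An unknown item is terminal and has loss $0$. A history-dependent policy chooses its continuations after different $(b,a,s')$ independently. The sets are therefore generated exactly by three operations, together with shifts and multiplication of the loss by $\gamma$:

1. $\hat P$-weighted sums over $s'$;
2. convex combinations over $a$;
3. merges over $b$, applied to the pairs $(\hat\alpha_b+\hat g_b,U_b)$, by the rule
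$$(z_1,U_1),(z_2,U_2)\mapsto\big(-\log(e^{-z_1}+e^{-z_2}),\ \sigma(z_2-z_1)U_1+\sigma(z_1-z_2)U_2\big).$$

Carry out each operation on two sets at a time, taking the weights in operation 2 from a grid of mesh $\zeta/R$. After each combination, keep one pair per square of side $\zeta$, with pointers to the pairs that produced it. All coordinates are $O(R)$, so this takes polynomial time. Each stored pair is attained exactly by the policy that follows the pointers.

At most $D=H(S+A+B)$ combinations lie on any path. Each of the three operations is nonexpansive in the loss coordinate and averages the $U$ coordinate. In a merge, the error in $U$ can also grow by $H$ times the error in the loss.

So every achievable pair has a stored pair within $O(D\zeta)$ in loss and $O(HD^2\zeta)$ in $U$. Taking the stored pair with the largest $U$ at each initial state gives planning error $O(HD^2\zeta)$.

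**Step 4. Termination and Suboptimality.** Choose $\zeta$ so that both (B.4) and the planning error are at most $\tau$. An added item then has true reach probability at least $\tau$, which maintains the invariant. There are at most $2HSB$ items, so the algorithm stops after polynomially many rounds.

When it stops, every $\pi^{\mathcal K}$ reaches each unknown item with true probability at most $4\tau$. It therefore hands over with probability at most $8HSB\tau$. Lemma 4.2 and (B.4) give
$$\mathrm{TV}\big(\mathbf P^{M^*,\pi},\hat{\mathbf P}^{\pi^{\mathcal K}}\big)\le17H^2RSB\tau\qquad\text{for every policy }\pi .$$
Extend the planned policy arbitrarily beyond the unknown items. Its suboptimality is at most $34H^3RSB\tau+\tau\le\epsilon$. ∎

## Appendix C. Proof of Theorem 6.1

**Step 1. The Games.** The states are *in* and *out*, and play starts at *out*. At step 1 the follower receives $1/2$. He moves to *in* if $b_1=1$ and stays *out* if $b_1=0$. The state is then fixed for the remaining $n=H-1$ steps. The leader earns $1$ per step at *in* and $0$ otherwise.

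A game is indexed by a key $\omega=(\omega_2,\dots,\omega_H)$ of leader actions. At a step $h\ge2$, the follower receives $r^-(b)$ if the state is *in* and $a\ne\omega_h$. Otherwise he receives $r^+(b)$.

For the first claim, take $r^+=1$ and $r^-=0$. For the second, take $r^+(b)=b$ and $r^-=1/2$. With $Z^\pm=\sum_be^{\eta r^\pm(b)}$, both cases have $\lambda=(1+(A-1)Z^-/Z^+)/A$.

If the leader plays the key, the follower enters with probability $1/2$ and she earns $n/2$. A successful policy must therefore make him enter with probability at least $1/4$. Let $\omega$ be uniform.

**Step 2. Entry Is Unlikely.** Fix a $k$-bit mechanism and a node at which the follower chooses $b_1$. Let $Y$ be his odds of entering there. We claim that
$$\mathbb E_\omega Y\le2^k\lambda^n.\tag{C.1}$$

For a node after entry, let $X=\mathbb E_\omega e^{\text{value}}$. At a follower decision, $X$ is the sum over the children. At a coin, it is at most their average, by Jensen's inequality. Executing $(a,b)$ at step $h\ge2$ multiplies $X$ by
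$$\big(e^{\eta r^+(b)}+(A-1)e^{\eta r^-(b)}\big)/A,$$
whatever $a$ is, because later values depend only on $\omega_{h+1},\dots,\omega_H$.

By induction, entering has $X\le e^{\eta/2}\,2^k(\lambda Z^+)^n$. A menu is worth at least its best message, so staying out has $e^{\text{value}}\ge e^{\eta/2}(Z^+)^n$. This proves (C.1).

**Step 3. An Episode Reveals Little.** Let $\mathbf P^0$ be the law of play when the option to enter is deleted from the tree. It does not depend on $\omega$. At each node that remains, let $\Delta$ be the value under $\omega$ minus the value after the deletion. Then $\Delta=\log(1+Y)$ at an entry decision, and $\Delta=0$ after it.

At a follower decision, the log-likelihood ratio of a choice is $\Delta(\text{node})-\Delta(\text{child})$. At a coin, $\Delta$ is the average over the children. Telescoping gives $\mathrm{KL}(\mathbf P^0\|\mathbf P^\omega)=\Delta(\text{root})$.

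Before the entry decision, $e^{\Delta(\text{node})}\le\mathbb E^0e^{\Delta(\text{child})}$. This is an equality at menus and is Jensen's inequality at coins. Hence $\Delta(\text{root})\le\log(1+\mathbb E^0Y)$, and (C.1) gives
$$\mathbb E_\omega\mathrm{KL}(\mathbf P^0\|\mathbf P^\omega)\le2^k\lambda^n .$$

**Step 4. Testing.** By the chain rule and Pinsker's inequality, the laws of the whole run under $\mathbf P^0$ and $\mathbf P^\omega$ are within $\sqrt{T2^k\lambda^n/2}$ in TV, on average over $\omega$.

Under $\mathbf P^0$, the output policy is independent of $\omega$. By (C.1) with $k=0$ and Markov's inequality, it succeeds with probability at most $4\lambda^n$. Therefore
$$2/3\le4\lambda^n+\sqrt{T2^k\lambda^n/2}.$$
If $\lambda^n\le1/24$, this gives $T\ge2^{-k}\lambda^{-n}/2$. Otherwise the claim follows from $T\ge1$. ∎

## Appendix D. Proof of Corollary 7.1

Let $\iota=\epsilon/(20H)$. Enlarge the leader's action to $(a,z)$, where $z\in\{0,1\}$ pays the follower $\iota z$. This leaves the coverability and the class size unchanged. His rewards now lie in $[0,2]$, which we handle by halving them and doubling $\eta$.

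**Step 1. The QSE Is Nearly as Good as $J_\infty$.** Take a policy and a deterministic optimal response with return at least $J_\infty-\epsilon/8$. Set $z=1$ exactly when the follower plays the prescribed action. That action then beats every other by at least $\iota$ in unregularized action value, at every history.

Entropy regularization raises action values by between $0$ and $H\log B/\eta$. So a logit follower deviates with probability at most $B^{H+1}e^{-\eta\iota}$ per step. If $H^2B^{H+1}e^{-\eta\iota}\le\epsilon/8$, the QSE of the enlarged game has return at least $J_\infty-\epsilon/4$ before payments.

**Step 2. Simulating a Logit Follower.** For independent standard Gumbel variables $G_i$, the maximizer of $z_i+G_i$ has the logit law, and the expected maximum is $\log\sum_ie^{z_i}$ plus Euler's constant (McFadden, 1974; Rust, 1987).

Pad our mechanisms with one-message menus so that every step has exactly four follower decisions. Let $K=\max\{2A,B\}$. At each decision, publicly draw $G_1,\dots,G_K$ and offer the payment
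$$\min\big\{\iota,\ (G_i-\min_jG_j)/\eta\big\}$$
for option $i$. Together with $z$, payments total at most $5H\iota=\epsilon/4$ per episode.

Without the cap $\iota$, backward induction shows that the rational follower's values equal the logit values plus a constant depending only on the position in the episode. His choices then have exactly the logit law.

Let $\chi=K^2e^{-\eta\iota}$. Since $\Pr(G_i-G_j>t)\le e^{-t}$, the cap binds at a given decision with probability at most $\chi$. It lowers the largest payment by at most $\chi/\eta$ in expectation.

The cap thus changes values by at most $4H\chi$ in units of $1/\eta$. By (A.1), it changes the law of an episode by $O(H^2\chi)$ in TV, however ties are broken.

**Step 3. Choosing $\eta$.** Run Theorem 5.1 or 5.2 over all policies of the enlarged game, with accuracy $\epsilon/4$ and failure probability $\delta/2$. Its number $T$ of episodes is polynomial in $\eta$. So some $\eta=\tilde O(H^2/\epsilon)$ satisfies Step 1 and makes $O(TH^3\chi)\le\min\{\delta/2,\epsilon/4\}$.

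The simulated run is then within $\delta/2$ in TV of a run against a logit follower. Deploy the output policy with the same random payments. Step 1, learning, simulation and payments each cost at most $\epsilon/4$, so the net return is at least $J_\infty-\epsilon$. ∎
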